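\documentclass[11pt, letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The energy cost of random memory stalls under a global clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A core that waits for memory keeps consuming energy, and under global DVFS (Dynamic Voltage and Frequency Scaling) it cannot slow down on its own. The model of Trehan, Vandierendonck, Karakonstantis and Nikolopoulos holds the frequency constant while the number of active cores is constant. Memory stalls then multiply the dynamic energy by $1+L$, where $L$ is the ratio of memory time to compute time. This article determines how far that factor can be reduced if the global frequency may vary freely. For $m$ long, equally sized parallel tasks with randomly placed accesses of fixed latency, the optimal factor is $(C_\alpha+o(1))\ln\min(m,L)$ as $\min(m,L)\to\infty$. The constant is an explicit function of the power exponent $\alpha$, with $C_2\approx2.455$ and $C_3\approx3.829$. Simple online rules that switch the clock on and off attain this value. The matching lower bound holds even for a controller that knows every access in advance. We also determine, up to a constant factor, the effect of a minimum time between frequency changes.
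\end{abstract}

\section{Introduction}
Global DVFS gives all the cores of a chip the same frequency. For parallel applications without memory accesses, Gerards, Hurink and Kuper~\cite{GHK} show that an energy optimal frequency needs to change only when the number of active cores changes. Trehan et al.~\cite{TVKN} add memory accesses and the power of idle cores to this model. They keep one frequency for each number of active cores, on the grounds that frequent changes could cost more than they save. With $d$ accesses per cycle, latency $t_a$ and frequency $f$, the cycles spent waiting then multiply the dynamic energy by $1+L$, where $L=dt_af$. Their frequency formula and scheduling criterion for memory intensive workloads both rest on this factor.

With memory accesses, however, a constant frequency is a real restriction. Stopping the clock freezes the computations while the outstanding accesses continue, so the clock can bring the cores into step. It is less clear how much can be gained when the cores access memory at independent random points. A core that is still computing when the clock stops may lose a whole memory latency, and a tight deadline allows very few such losses.

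We settle this question for the basic unit of the model, a region in which $m$ cores run long tasks of equal size. We assume a fixed latency, as in~\cite{TVKN}, and we take the uniform distribution of accesses assumed there to mean that they are placed at random. If frequency changes are free, the factor $1+L$ can be reduced to
\[
 (C_\alpha+o(1))\,\ln\min(m,L)\qquad\text{as }\min(m,L)\to\infty,
\]
and no further. The lower bound is the main contribution. It covers every measurable frequency function, including one chosen after all the accesses have been revealed. The saving is already visible at moderate sizes: for $\alpha=2$, $m=16$ and $L=100$, an online rule reduces the factor from $101$ to less than $8.4$.

There are two consequences. First, if each frequency must be held for $\tau$ times the mean compute time between accesses, the optimal factor for large $m$ and $L$ is $\Theta(\ln\min(m,L)+\min(\tau,L))$. Thus the constant frequency of~\cite{TVKN} is within a constant factor of optimal exactly when the holding time is at least of the order of the memory latency. Second, for wide and strongly memory intensive fork--join applications with free switching, the optimum is approached by pulses of frequency proportional to $(m'\ln m)^{-1/\alpha}$, where $m'$ is the effective number of cores drawing power. The corresponding rule in~\cite{TVKN} is $(m')^{-1/(\alpha+1)}$.

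\paragraph{Related Work:}
Saving energy during stalls is an established idea in computer architecture. Li et al.~\cite{VSV} lower the voltage of a single processor on cache misses. Meisner and Wenisch~\cite{Dream} delay work in order to align the idle periods of the cores of a server. Both evaluate particular mechanisms and do not give a lower bound for all controllers.

One core in our model is a Poisson process with dead time, with the frequency as its input rate. Deger et al.~\cite{Deger} compute the response of such processes to periodic input. They observe that under cosine modulation the mean output peaks when the period is slightly longer than the dead time, and our periodic rule uses this resonance. When the dead time is exponentially distributed, the mean behaviour is the bottleneck system of Sadeghi et al.~\cite{Sadeghi}. For that system Katriel~\cite{Katriel} proves that no periodic input beats the constant input with the same mean. We know of no earlier determination, even up to a constant factor, of the minimum energy for a fixed dead time.

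Our upper bounds use the queueing recursion of Lindley~\cite{Lindley} and its stationary version due to Loynes~\cite{Loynes}. One step of the lower bound is the standard change of measure from large deviation theory~\cite{DZ}.

\paragraph{Outline of the paper:}
Section~\ref{sec:model} gives the model, and Section~\ref{sec:opt} states the optimization problem and the main theorem. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} gives the matching rules and the two consequences. Section~\ref{sec:concl} lists open questions. The proofs of three supporting lemmas are in the Appendix.

\section{Model}\label{sec:model}

\paragraph{Application:}
A \emph{region} consists of $m$ independent tasks that start together on $m$ cores. Each has nominal compute workload $w$ cycles and makes $n=wd$ memory accesses. A task is a sequence of $n$ rounds. Each round is a \emph{burst} of computation followed by a \emph{stall} of duration $t_a$. The numbers of cycles in the bursts are independent and exponential with mean $1/d$, so the accesses form a Poisson process along the instruction stream. All tasks must finish by a deadline $t_{budget}>wdt_a$.

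\paragraph{Computing Platform:}
The chip has $M\ge m$ cores with a common frequency $\phi(t)$. A \emph{clock} is any measurable function $\phi\ge0$ of finite energy. A burst of $X$ cycles that starts at time $s$ ends at
\[
 \inf\Big\{t\ge s:\int_s^t\phi\ge X\Big\}.
\]
The duration of a burst includes any time during which the clock is stopped. The end time is nondecreasing in $s$ and $X$ and nonincreasing in $\phi$. We call this property \emph{monotonicity}. It extends to sequences of rounds by induction.

\paragraph{Power:}
As in~\cite{TVKN}, the dynamic power with $m$ active cores is $m'c_1\phi^\alpha$. Here $\alpha\ge2$, $m'=m+K(M-m)$, and $K\in[0,1)$ is the relative power of an idle core. A core is active, whether stalled or not, until its task finishes. Throughout, energy means dynamic energy.

The constant frequency that fits the nominal workload into the deadline is $f=w/(t_{budget}-wdt_a)$. Its energy, by equation (4) of~\cite{TVKN}, is
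\[
 (1+L)E_0,\qquad\text{where}\quad E_0=m'c_1wf^{\alpha-1},\quad L=dt_af .
\]
The \emph{overhead} of a clock is its energy divided by $E_0$.

\paragraph{Units:}
We measure work in units of $1/d$ cycles and time in units of $1/(df)$. The bursts $X_{i,j}$, for core $i$ and round $j$, are then exponential with mean $1$. A stall lasts $L$ and the deadline is $n(L+1)$. No task finishes before time $nL$, so
\begin{equation}\label{eq:overhead}
 \frac1n\int_0^{nL}\phi^\alpha\ \le\ \text{overhead of }\phi\ \le\ \frac1n\int_0^{n(L+1)}\phi^\alpha .
\end{equation}
\emph{With high probability} means with probability tending to $1$ as $n\to\infty$, with the other parameters fixed. The exponent $\alpha$ is fixed, and all constants may depend on it.

\section{Energy Optimization}\label{sec:opt}
Given the bursts, a clock is \emph{feasible} if all $m$ tasks finish by the deadline. Let $\OPT$ be the infimum of the overheads of feasible clocks. The clock in this definition may depend on all the $X_{i,j}$. Among constant clocks, the law of large numbers shows that the best overhead tends to $1+L$, in agreement with~\cite{TVKN}.

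Put $v=\alpha/(\alpha-1)\in(1,2]$, and let $\gamma$ be the positive root of $e^\gamma=1+v\gamma$. Define
\begin{equation}\label{eq:const}
 F=\frac{e^\gamma}{v}=\frac{\gamma}{1-e^{-\gamma}},\qquad C_\alpha=\frac{F^\alpha}{\gamma},\qquad \Lambda=\frac{C_\alpha}{v-1}.
\end{equation}

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is $Z_0$ such that, if $\min(m,L)\ge Z_0$, then with high probability
\[
 (1-\eps)\,C_\alpha\ln\min(m,L)\ \le\ \OPT\ \le\ (1+\eps)\,C_\alpha\ln\min(m,L).
\]
\end{theorem}

The two inequalities follow from Theorems~\ref{thm:lower} and~\ref{thm:upper} below.

Theorem~\ref{thm:main} remains true if each task has exactly $w$ cycles, with $n-1$ accesses at independent uniform positions and one at the end. The bursts are then distributed as $nX_{i,j}/\sum_kX_{i,k}$. With high probability they all differ from the $X_{i,j}$ by a factor $1+o(1)$, which by monotonicity can be absorbed into the clock. Randomness itself is essential: if all bursts were equal, running the clock only during bursts would give overhead $1$.

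For $m=M$, separate clocks for the cores have optimal energy $(1+o(1))E_0$. Indeed, each core can stop during its own stalls, and by convexity it should use one frequency during its bursts. Theorem~\ref{thm:main} therefore also gives the price of sharing a clock on this balanced workload.

\section{Memory accesses and the minimum energy}\label{sec:lower}
We first study one core under a clock fixed in advance. We then show that a small family of such clocks accounts for all cheap ones, and finally we use the independence of the cores. The link between energy and probability is the function
\[
 I(z)=z-1-\ln z\ \ge 0 .
\]

\begin{lemma}\label{lem:I}
For every $x\ge1/v$ we have $I(vx)\le x^\alpha/\Lambda$.
\end{lemma}
The proof is in the Appendix.

Subtracting the stalls from the elapsed time turns a core into a walk on the line that sees a different part of the clock in each round. A \emph{profile} is a sequence $g=(g_1,\dots,g_N)$ of bounded measurable functions from $\mathbb R$ to $[1/v,\infty)$. Its \emph{walk} from $\theta_0$, driven by bursts $X_1,\dots,X_N$, and its \emph{cost} $\mathcal I(g)$ are defined by
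\[
 \int_{\theta_{j-1}}^{\theta_j}g_j=X_j\quad(1\le j\le N),\qquad\qquad
 \mathcal I(g)=\sum_{j=1}^N\int_{\mathbb R}I(vg_j(\theta))\dd\theta .
\]
The constant profile $1/v$ has cost zero, and its walk advances by $v$ per step on average. A walk that advances more slowly must be overtaken by $N^{1-o(1)}$ well separated lines of slope about $v$. It has some chance of staying ahead of each one. The next lemma shows that making all these chances small requires a cost of order $N\ln N$.

\begin{lemma}\label{lem:walk}
Fix $\delta\in(0,1)$ and let $N$ be sufficiently large. Suppose that $D\ge0$ and
\[
 \mathcal I(g)\le\big((v-\delta)N-D\big)\ln N .
\]
If the bursts are independent and exponential with mean $1$, then for every $\theta_0$,
\[
 \Pr[\theta_N-\theta_0\le D]\le\exp(-N^{\delta/3}).
\]
\end{lemma}

\begin{proof}
By translation we may take $\theta_0=0$. Since $\mathcal I(g)\ge0$, we have $vN-D\ge\delta N$. All $o(\cdot)$ terms below refer to $N\to\infty$ and are uniform in $g$ and $D$. Set
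\[
 b=\lceil\ln^4N\rceil,\qquad B=\lfloor N/b\rfloor,\qquad h=vb\,(1-1/\ln N).
\]
For $1\le k\le B$, block $k$ consists of steps $(k-1)b+1,\dots,kb$. Let $p_k(y)$ be the probability that block $k$, started at $y$, ends at or beyond $y+h$. Put
\[
 U(s)=-\sum_{k=1}^B\ln p_k\big((k-1)h-s\big).
\]

\emph{Step 1: the average of $U$.}
Let $Q$ be the law of a walk with independent exponential steps of mean $v$. From position $y$, step $j$ of the true walk has density $g_j(z)\exp(-\int_y^zg_j)$ at $z>y$. Under $Q$ it has density $v^{-1}e^{-(z-y)/v}$. The logarithm of the second density divided by the first is
\[
 -\ln(vg_j(z))+\int_y^z(g_j-1/v).
\]
By Fubini's theorem, the $Q$-expectation of the integral is
\[
 \int_y^\infty e^{-(t-y)/v}\big(g_j(t)-1/v\big)\dd t=\mathbb E_Q[vg_j(z)-1].
\]
The relative entropy of the $Q$-step with respect to the true step is therefore $\mathbb E_Q\,I(vg_j(z))$. By the chain rule, the relative entropy for block $k$ started at $y$ is
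\[
 \KL_k(y)=\sum_{r=1}^b\mathbb E\,I\big(vg_{(k-1)b+r}(y+S_r)\big),
\]
where $S_r$ is a sum of $r$ independent exponentials of mean $v$. The law of $S_r$ does not depend on $y$. Hence
\begin{equation}\label{eq:kl}
 \sum_{k=1}^B\int_{\mathbb R}\KL_k(y)\dd y=\mathcal I(g).
\end{equation}

Let $q=\Pr[S_b\ge h]$. The Chernoff bound $\Pr[S_b\le(1-x)vb]\le e^{-bx^2/2}$ gives $1-q\le e^{-(\ln N)^2/2}$. So the binary entropy $\eta=-q\ln q-(1-q)\ln(1-q)$ satisfies $B\eta=o(1)$. Apply the data processing inequality to the event that the block advances by at least $h$. It gives
\[
 \KL_k(y)\ \ge\ q\ln\frac q{p_k(y)}+(1-q)\ln\frac{1-q}{1-p_k(y)}\ \ge\ -q\ln p_k(y)-\eta .
\]
Together with \eqref{eq:kl}, this shows that on any interval $T$ of positive length,
\begin{equation}\label{eq:avg}
 \frac1{|T|}\int_TU(s)\dd s\ \le\ \frac1q\Big(\frac{\mathcal I(g)}{|T|}+B\eta\Big).
\end{equation}

\emph{Step 2: each line is a separate obstacle.}
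Let $Y_k=kh-\theta_{kb}$ and $Y^*=\max_{0\le k\le B}Y_k$. Then $Y_0=0$ and $Y_k\le Y_{k-1}+h$. Fix $s\ge h$. At the first index at which $Y$ exceeds $s-h$, it is still at most $s$. Whenever $Y_{k-1}\le s$, block $k$ starts at or beyond $(k-1)h-s$. By monotonicity, the conditional probability that $Y_k\le s$ is then at least $p_k((k-1)h-s)$. Multiplying over the remaining blocks, we see that $Y$ never exceeds $s$ with conditional probability at least $e^{-U(s)}$. Thus
\begin{equation}\label{eq:line}
 \Pr[Y^*>s]\le\big(1-e^{-U(s)}\big)\Pr[Y^*>s-h].
\end{equation}

\emph{Step 3: combining the lines.}
Let $J=\lfloor(Bh-D)/h\rfloor-1$. Then $Jh=(1-o(1))(vN-D)$ and $J=N^{1-o(1)}$. If $\theta_N\le D$, then $Y^*\ge Bh-D\ge(J+1)h$. For any $u\in[0,h)$, applying \eqref{eq:line} at $s=u+h,\dots,u+Jh$ gives
\[
 \Pr[\theta_N\le D]\le\exp\Big(-\sum_{i=1}^Je^{-U(u+ih)}\Big).
\]
Let $\bar U$ be the average of $U$ over $[h,(J+1)h)$. By Jensen's inequality, the average of the last sum over $u$ is at least $Je^{-\bar U}$. By \eqref{eq:avg} and $v\le2$,
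\[
 \bar U\le(1+o(1))\frac{(v-\delta)N-D}{vN-D}\ln N+o(1)\le\big(1-\delta/2+o(1)\big)\ln N .
\]
So for some $u$ the sum is at least $N^{\delta/2-o(1)}$, which proves the lemma.
\end{proof}

Lemma~\ref{lem:walk} concerns a profile that does not depend on the bursts. To remove this restriction we discretize. A \emph{window} is a sequence $\psi=(\psi_1,\dots,\psi_N)$ of nonnegative measurable functions on $[0,3N)$. Its energy is $\mathcal E(\psi)=\sum_j\int\psi_j^\alpha$. It \emph{serves} a vector $x\in\mathbb R_+^N$ \emph{with delay $D$} if there are points $0\le\theta_0\le\dots\le\theta_N<3N$ such that
\[
 \theta_N-\theta_0\le D\qquad\text{and}\qquad\int_{\theta_{j-1}}^{\theta_j}\psi_j\ge x_j\quad(1\le j\le N).
\]
The probability of a subset of $\mathbb R_+^N$ refers to $N$ independent exponentials of mean $1$.

\begin{lemma}\label{lem:net}
Fix $\delta<1/4$ with $1/\delta$ a positive integer, and let $N$ be sufficiently large. There is a family $\mathcal A$ of at most $\exp(O_\delta(N\ln^2N))$ subsets of $\mathbb R_+^N$, each of probability at most $\exp(-N^{\delta/4})$, with the following property. If $D\ge0$ and
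\[
 \mathcal E(\psi)\le(1+\delta)^{-\alpha}\Lambda\big((v-3\delta)N-D\big)\ln N,
\]
then a single member of $\mathcal A$ contains every vector that $\psi$ serves with delay $D$.
\end{lemma}
The proof is in the Appendix.

\begin{theorem}\label{thm:lower}
For every $\eps>0$ there is $Z_0$ with the following property. Let $Z=\lfloor\min(m,L)\rfloor\ge Z_0$ and $n\ge Z^2$. With probability at least $1-e^{-n}$, every feasible clock satisfies
\[
 \int_0^{nL}\phi^\alpha\ge(1-\eps)\,C_\alpha\,n\ln Z .
\]
\end{theorem}

\begin{proof}
Fix a small $\delta$ as in Lemma~\ref{lem:net} and take $Z$ large. Implied constants may depend on $\delta$. We consider only the first $Z$ cores. Let $N=\lfloor Z/5\rfloor$, so that $5N\le L$. To the family $\mathcal A$ we add the set $A_0=\{x:\sum_jx_j<N/2\}$. Its probability is at most $e^{-N/8}$, so the bounds of Lemma~\ref{lem:net} still hold.

Take $R=\lfloor n/(N+2)\rfloor$ consecutive half-open \emph{epochs} of length $(N+2)L$, starting at time $0$. They lie in $[0,nL)$. For a feasible clock $\phi$, let $E_k$ be the integral of $\phi^\alpha$ over epoch $k$. Let $D_{i,k}$ be the time that core $i$ spends in bursts during that epoch, and let $\bar D_k$ be its average over the $Z$ cores. Each task stalls for time $nL$ and finishes by $n(L+1)$, so
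\begin{equation}\label{eq:budget}
 \sum_k\bar D_k\le n .
\end{equation}
Call epoch $k$ \emph{cheap} if
\begin{equation}\label{eq:cheap}
 E_k<(1+\delta)^{-\alpha}\Lambda\big((v-4\delta)N-\bar D_k\big)\ln N .
\end{equation}

\emph{Step 1: a cheap epoch requires many unlikely events.}
We claim that for every cheap epoch there are a set $A\in\mathcal A$ and at least $Z/\ln^2Z$ cores with the following property. Each of these cores starts at least $N$ bursts in the epoch, and the vector of the first $N$ of them belongs to $A$.

Let the epoch start at $t_0$, and put $D=\bar D_k+\delta N$. By \eqref{eq:cheap}, we have $D<2N$ and $E_k=O(N\ln N)$. Call core $i$ \emph{quick} if $D_{i,k}\le D$. By Markov's inequality, the fraction of quick cores is at least $\delta N/D\ge\delta/2$.

A quick core is unfinished throughout the epoch, so it is stalled for more than $(N+1)L$ time in it. Hence at least $N+2$ of its stalls meet the epoch, and the first $N$ bursts that it starts in the epoch also end there. Let $x$ be their vector. The first of them starts at a time $t_0+y$ with $0\le y\le L+D$. Let $a=\lfloor y/N\rfloor$ and define the window
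\[
 \psi^a_j(\theta)=\phi\big(t_0+(j-1)L+aN+\theta\big),\qquad 0\le\theta<3N,\quad 1\le j\le N .
\]
This window serves $x$ with delay $D$. To see this, let $\theta_j$ be $y-aN$ plus the total duration of the first $j$ of these bursts.

For every $a$ that occurs, $aN+3N\le L+5N\le2L$, so $\psi^a$ uses only times inside the epoch. For fixed $a$, the $N$ time intervals used are disjoint, because $3N\le L$. Thus $\mathcal E(\psi^a)\le E_k$. By \eqref{eq:cheap} and Lemma~\ref{lem:net}, the vectors of all quick cores with the same $a$ lie in one member of $\mathcal A$.

It remains to limit the number of relevant values of $a$. Each instant is used by at most two values of $j$, and for each of them by at most three values of $a$. Hence $\sum_a\mathcal E(\psi^a)\le6E_k=O(N\ln N)$. If $\psi^a$ serves a vector outside $A_0$ with delay $D<2N$, H\"older's inequality gives
\[
 \mathcal E(\psi^a)\ge(N/2)^\alpha(2N)^{1-\alpha}=2^{1-2\alpha}N .
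\]
This can happen for only $O(\ln N)$ values of $a$. The vectors of the quick cores are therefore covered by $A_0$ and $O(\ln N)$ other members of $\mathcal A$. There are at least $\delta Z/2$ quick cores, so the claim follows for large $Z$.

\emph{Step 2: no clock has many cheap epochs.}
A \emph{record} consists of the following data:
\begin{itemize}
\item integers $r_{i,k}\in\{0,\dots,N+2\}$ for all cores and epochs, with $\sum_kr_{i,k}\le n$ for each $i$;
\item a set of at least $\delta R$ marked epochs;
\item for each marked epoch $k$, a set $A_k\in\mathcal A$ and a set $G_k$ of at least $Z/\ln^2Z$ cores, each with $r_{i,k}\ge N$.
\end{itemize}
The record \emph{holds} if, for every marked $k$ and every $i\in G_k$, the $N$ bursts of core $i$ that follow its first $\sum_{k'<k}r_{i,k'}$ bursts form a vector in $A_k$. This event makes no reference to a clock.

If some feasible clock has at least $\delta R$ cheap epochs, then some record holds. Indeed, let $r_{i,k}$ be the number of bursts that core $i$ starts in epoch $k$, and apply Step~1. We have $r_{i,k}\le N+2$ because successive starts are at least $L$ apart.

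The vectors named by a fixed record involve disjoint sets of bursts, so they are independent. The record therefore holds with probability at most $\exp(-\delta RZN^{\delta/4}/\ln^2Z)$. The number of records is at most
\[
 \Big((N+3)^Z\big(1+2^Z|\mathcal A|\big)\Big)^R=\exp\big(O(RZ\ln^2Z)\big).
\]
For large $Z$, the probability that any record holds is thus at most $e^{-RZ}\le e^{-n}$.

\emph{Step 3: summation.}
If no record holds, every feasible clock has at least $(1-\delta)R$ epochs that violate \eqref{eq:cheap}. Summing over them and using \eqref{eq:budget},
\[
 \int_0^{nL}\phi^\alpha\ge(1+\delta)^{-\alpha}\Lambda\Big((v-4\delta)(1-\delta)NR-n\Big)\ln N .
\]
As $Z\to\infty$ with $n\ge Z^2$, we have $NR/n\to1$ and $\ln N/\ln Z\to1$. Since $\Lambda(v-1)=C_\alpha$, choosing $\delta$ small and then $Z_0$ large completes the proof.
\end{proof}

\section{Frequency selection for memory intensive workloads}\label{sec:upper}
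We now give two rules that together meet the lower bound. Both use a parameter $\rho\in(0,1)$, the two frequencies $0$ and $F/\rho$, and the timetable
\[
 t_j=(j-1)(L+\rho),\qquad j=1,2,\dots
\]
\begin{itemize}
\item The \emph{feedback rule} runs the clock at time $t$ exactly when, for some $j\le n$ with $t_j\le t$, some core has not completed burst $j$. It needs only a count of the accesses issued by each core.
\item The \emph{periodic rule} with parameter $W\le L$ runs the clock during the pulses $[t_j,t_j+\rho W]$. It does not observe the cores at all.
\end{itemize}
The lateness of a core relative to the timetable is bounded by the sojourn time in a queue with regular arrivals and exponential service. We need the following standard facts, which are proved in the Appendix. Write $H_m=1+\frac12+\dots+\frac1m$.

\begin{lemma}\label{lem:queue}
For $1\le i\le m$, let $V_{i,0}=0$ and $V_{i,j}=(V_{i,j-1}-1)^++X_{i,j}/F$. For each $x\ge0$ we have $\Pr[V_{i,j}>x]\le e^{-\gamma x}$, and almost surely
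\[
 \limsup_{n\to\infty}\frac1n\sum_{j=1}^n\max_iV_{i,j}\le\frac{H_m}\gamma,\qquad
 \limsup_{n\to\infty}\frac{|\{j\le n:V_{i,j}>x\}|}{n}\le e^{-\gamma x}.
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $\eps>0$. With suitable parameters, each of the following holds with high probability.
\begin{enumerate}
\item For every $m\ge1$ and $L>0$, the feedback rule is feasible and has overhead at most $(1+\eps)C_\alpha H_m$.
\item For every $m\ge1$ and $L\ge L_0(\eps)$, the periodic rule is feasible and has overhead at most $(1+\eps)C_\alpha\ln L$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Feedback rule.} We show by induction that core $i$ completes burst $j$ by time $t_j+\rho V_{i,j}$. By the induction hypothesis, or trivially for $j=1$, the burst starts by time $t_j+\rho(V_{i,j-1}-1)^+$. From $t_j$ onwards the clock runs until this burst is complete. The burst needs at most $\rho X_{i,j}/F$ running time, which proves the claim.

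Task $i$ therefore finishes by $nL+(n-1)\rho+\rho V_{i,n}$. By Lemma~\ref{lem:queue}, all tasks meet the deadline with probability at least $1-me^{-\gamma(1-\rho)n}$. The clock runs only within the $n$ intervals $[t_j,t_j+\rho\max_iV_{i,j}]$. By \eqref{eq:overhead} and Lemma~\ref{lem:queue}, the overhead is at most
\[
 (F/\rho)^\alpha\,\rho H_m/\gamma+o(1)=\rho^{1-\alpha}C_\alpha H_m+o(1).
\]
Now take $\rho$ close to $1$.

\emph{Periodic rule.} Take $\rho=1-1/\ln L$ and $W=\gamma^{-1}\ln(2L\ln L)$. For large $L$ we have $W\le L$. Consider one core, and extend its task by further independent rounds. The exponential distribution is memoryless, so the law of the execution is unchanged if the remaining work of an unfinished burst is redrawn at the end of each pulse. A core that completes a burst in a pulse is stalled for the rest of that pulse. We may thus assume that the amounts of work $X'_j$ presented to the successive pulses are independent exponentials of mean $1$.

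Suppose the core begins to use pulse $j$ at time $t_j+\rho a_j$, where $a_1=0$. If $a_j+X'_j/F\le W$, it completes a burst and $a_{j+1}=(a_j+X'_j/F-1)^+$. Otherwise it \emph{misses} the pulse and $a_{j+1}=0$. By induction, $a_j+X'_j/F$ is at most the $j$th term of the recursion of Lemma~\ref{lem:queue} driven by $X'$. So, almost surely, the long run fraction of missed pulses is at most
\[
 e^{-\gamma W}=\frac1{2L\ln L}<\frac{1-\rho}{L+1}.
\]
The core thus finishes $n$ rounds by time $(1+o(1))\,n(L+\rho)/(1-e^{-\gamma W})$, which is less than $n(L+1)$ for large $n$. This holds for each of the $m$ cores. The overhead is at most
\[
 \frac{L+1}{L+\rho}\,(F/\rho)^\alpha\rho W+o(1)=\frac{L+1}{L+\rho}\,\rho^{1-\alpha}C_\alpha\ln(2L\ln L)+o(1).
\]
This is below $(1+\eps)C_\alpha\ln L$ for large $L$ and $n$.
\end{proof}

The clock need not stop completely. For $L\ge1$, replacing frequency $0$ by $L^{-1/\alpha}$ preserves the bounds on the completion times and adds at most $2$ to the bounds on the overhead.

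\paragraph{Slow switching:}
The reason given in~\cite{TVKN} for a constant frequency is the cost of changing it. One way to model that cost is a minimum holding time. Let $\OPT_\tau$ be the infimum of the overheads of feasible clocks that are piecewise constant with pieces of length at least $\tau$.

\begin{theorem}\label{thm:hold}
If $\min(m,L)$ is sufficiently large and $\tau>0$, then with high probability
\[
 \OPT_\tau=\Theta\big(\ln\min(m,L)+\min(\tau,L)\big),
\]
with constants that depend only on $\alpha$.
\end{theorem}

\begin{proof}
For $\tau>L$, the constant clock $2$ gives the upper bound. Otherwise take the better clock from Theorem~\ref{thm:upper}, with $\rho\ge1/2$. It runs within at most $2n$ intervals of total length $O(n\ln\min(m,L))$. Divide time into slots of length $\tau$, and use frequency $F/\rho$ throughout every slot that meets one of these intervals. The new clock is feasible by monotonicity, and the bound on the overhead grows by $O(\tau)$.

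For the lower bound, by Theorem~\ref{thm:lower} it suffices to prove $\OPT_\tau=\Omega(\sigma)$, where $\sigma=\min(\tau,L)$. Cut the pieces of a feasible clock into segments with lengths in $[\sigma/2,\sigma]$. Each segment meets at most two bursts of core $1$. With high probability, at least $n/6$ of the first $\lfloor n/2\rfloor$ bursts of this core have size at least $1$. Its bursts last at most $n$ in total, so at most $n/12$ of them last longer than $12$. Hence at least $n/12$ of these early bursts see a frequency of at least $1/12$, and they meet at least $n/24$ segments with such a frequency. These segments end by time $nL/2+n+L\le nL$. By \eqref{eq:overhead}, the overhead is at least $12^{-\alpha}\sigma/48$.
\end{proof}

\paragraph{Several regions:}
We return to the original units and to free switching. A \emph{fork--join application} is a sequence of $\ell$ regions with independent bursts, each starting when the previous one has finished. Region $r$ has $m_r$ tasks of nominal workload $w_r$. Let
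\[
 \Delta=t_{budget}-dt_a\sum_rw_r>0,\qquad \pi_r=(m_r'\ln m_r)^{1/\alpha}.
\]

\begin{theorem}\label{thm:fork}
For every $\eps>0$ there is $Z_0$ with the following property. Suppose that $m_r\ge Z_0$ and $w_rdt_a\ge m_r\Delta$ for every $r$. Multiply $t_{budget}$ and all the $w_r$ by a common integer tending to infinity. With probability tending to $1$, the minimum energy is within a factor $1\pm\eps$ of
\[
 E^*=C_\alpha c_1\,\frac{\big(\sum_r\pi_rw_r\big)^\alpha}{\Delta^{\alpha-1}} .
\]
The upper bound is attained by the feedback rule, with pulse frequency proportional to $1/\pi_r$ in region $r$.
\end{theorem}

\begin{proof}
Suppose that region $r$ has the budget $w_rdt_a+\Delta_r$, where $\Delta_r/\Delta\in(0,1]$ is fixed. Its parameters are then $f_r=w_r/\Delta_r$ and $L_r=dt_af_r\ge m_r$. For large $Z_0$, Theorem~\ref{thm:lower} and the first part of Theorem~\ref{thm:upper} show that its minimum energy is, with high probability, within a factor $1\pm\eps/2$ of
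\[
 C_\alpha\ln m_r\cdot m_r'c_1w_rf_r^{\alpha-1}=C_\alpha c_1(\pi_rw_r)^\alpha\Delta_r^{1-\alpha}.
\]
By H\"older's inequality, the minimum of the sum of these terms subject to $\sum_r\Delta_r\le\Delta$ is $E^*$. It is attained when $\Delta_r$ is proportional to $\pi_rw_r$, that is, when $f_r$ is proportional to $1/\pi_r$. This proves the upper bound.

For the lower bound, the times $\Delta_r$ actually used may depend on the bursts. Fix a large integer $k$ and round each of them up to a positive multiple of $\Delta/k$. Each remains at most $\Delta$, and their sum is at most $(1+\ell/k)\Delta$. With high probability, Theorem~\ref{thm:lower} holds simultaneously for all $\ell k$ pairs of a region and a rounded budget. The energy is then at least $(1-\eps/2)(1+\ell/k)^{1-\alpha}E^*$, which is at least $(1-\eps)E^*$ for large $k$.
\end{proof}

With one constant frequency per region, the stalls alone cost at least
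\[
 c_1dt_a\,\frac{\big(\sum_r(m'_r)^{1/(\alpha+1)}w_r\big)^{\alpha+1}}{\Delta^{\alpha}}
\]
in the model of~\cite{TVKN}, again by H\"older's inequality. For the applications of Theorem~\ref{thm:fork}, the weights $(m')^{1/(\alpha+1)}$ and the growth $\Delta^{-\alpha}$ therefore come from holding the frequency constant. With an unrestricted clock, the weights are $(m'\ln m)^{1/\alpha}$ and the growth is $\Delta^{1-\alpha}$.

\section{Conclusion and Future Work}\label{sec:concl}
For balanced parallel regions with random accesses of fixed latency, a freely varying global clock reduces the energy overhead of stalls from $1+L$ to asymptotically $C_\alpha\ln\min(m,L)$. Advance knowledge of the accesses does not improve even the leading constant. Three questions remain open. The upper bounds rely on a fixed latency, and we do not know how much variation in it they can tolerate. The lower bound uses exponential bursts, and other distributions may give other growth rates. Finally, in a general task graph a task with slack can afford to miss pulses, so Theorem~\ref{thm:fork} need not extend to such graphs in its present form.

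\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:I}]
The function $I(z)/z^\alpha$ vanishes at $z=1$, is positive for $z>1$, and tends to $0$ at infinity. At a critical point we have $z-1=\alpha I(z)$, which is equivalent to $z-1=v\ln z$. The only solution with $z>1$ is $z=e^\gamma=vF$. Hence $I(vx)/x^\alpha$ attains its maximum over $x\ge1/v$ at $x=F$. Its value there is
\[
 \frac{e^\gamma-1-\gamma}{F^\alpha}=\frac{(v-1)\gamma}{F^\alpha}=\frac1\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Let $\psi$ and $D$ satisfy the hypothesis. Divide $[0,3N)$ into cells of length $\delta$. Let $\bar\psi_j$ equal the average of $\psi_j$ on each cell, and $0$ outside $[0,3N)$. By Jensen's inequality, $\sum_j\int\bar\psi_j^\alpha\le\mathcal E(\psi)$. Obtain $\hat\psi_j$ by rounding every value of $\bar\psi_j$ up to the set $\{(1+\delta)^r/v:r=0,1,2,\dots\}$. Define
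\[
 g_j(\theta)=\hat\psi_j\big(\theta-(j-1)\delta\big),\qquad D'=\lceil D+\delta N+1\rceil .
\]
Then $g$ is a profile, and $D'\le D+2\delta N$ for large $N$. Let $A(g,D')$ be the set of vectors $x$ such that the walk of $g$ driven by $x$ advances by at most $D'$ from at least one of the $3N/\delta$ left endpoints of cells. Let $\mathcal A$ consist of all the sets obtained in this way.

\emph{Probability.}
Where $\bar\psi_j\le1/v$, we have $I(v\hat\psi_j)=0$. Elsewhere Lemma~\ref{lem:I} gives $I(v\hat\psi_j)\le(1+\delta)^\alpha\bar\psi_j^\alpha/\Lambda$. Therefore
\[
 \mathcal I(g)\le\big((v-3\delta)N-D\big)\ln N\le\big((v-\delta)N-D'\big)\ln N .
\]
By Lemma~\ref{lem:walk}, the set $A(g,D')$ has probability at most $(3N/\delta)\exp(-N^{\delta/3})$, which is at most $\exp(-N^{\delta/4})$ for large $N$.

\emph{Containment.}
Suppose that $\psi$ serves $x$ with delay $D$ through the points $\theta_0,\dots,\theta_N$. Let $u_j$ be the left endpoint of the cell containing $\theta_j$. Then
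\[
 \int_{u_{j-1}+(j-1)\delta}^{u_j+j\delta}g_j=\int_{u_{j-1}}^{u_j+\delta}\hat\psi_j\ \ge\ \int_{u_{j-1}}^{u_j+\delta}\psi_j\ \ge\ x_j .
\]
By induction and monotonicity, the walk of $g$ from $u_0$ is at or before $u_j+j\delta$ after $j$ steps. In total it advances by at most $D+\delta+\delta N\le D'$. So $x\in A(g,D')$.

\emph{Size.}
The hypothesis gives $\mathcal E(\psi)=O(N\ln N)$ and $D'\le2N$. A cell on which $\bar\psi_j>1/v$ contributes at least $\delta v^{-\alpha}$ to $\sum_j\int\bar\psi_j^\alpha$. So there are only $O_\delta(N\ln N)$ such pairs of an index $j$ and a cell. Each is one of $3N^2/\delta$ possible pairs, and the energy bound limits its rounding exponent $r$ to $O_\delta(\ln N)$ values. These data determine $g$. Hence $|\mathcal A|\le\exp(O_\delta(N\ln^2N))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:queue}]
Let $V$ be exponential with rate $\gamma$, and let $X$ be an independent exponential of mean $1$. By \eqref{eq:const}, $(V-1)^+$ is zero with probability $1-e^{-\gamma}=\gamma/F$. Otherwise it is exponential with rate $\gamma$. So $(V-1)^++X/F$ has Laplace transform
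\[
 \Big(\frac\gamma F+\frac{F-\gamma}F\cdot\frac\gamma{\gamma+s}\Big)\frac F{F+s}=\frac\gamma{\gamma+s},
\]
and it has the same law as $V$. The recursion is monotone and starts from $0$. By induction, every $V_{i,j}$ is stochastically dominated by $V$, which is the tail bound.

Extend the independent variables $X_{i,j}$ to all integers $j$, and set
\[
 V^*_{i,j}=\sup_{k\le j}\Big(\sum_{l=k}^jX_{i,l}/F-(j-k)\Big).
\]
Restricting the supremum to $1\le k\le j$ gives $V_{i,j}$, so $V_{i,j}\le V^*_{i,j}$. Moreover, $V^*_{i,j}$ is an increasing limit of variables distributed as $V_{i,1},V_{i,2},\dots$, so it obeys the same tail bound. The sequence of vectors $(V^*_{1,j},\dots,V^*_{m,j})$ is stationary and ergodic, because it is obtained by applying a fixed function to the shifts of an i.i.d.\ sequence. Its $m$ coordinates are independent, and the expected maximum of $m$ independent exponentials of rate $\gamma$ is $H_m/\gamma$. Both limits now follow from Birkhoff's ergodic theorem.
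\end{proof}

\end{document}
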